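# Limits of Structural Causal Models: Approximating and Learning Equilibrium Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

The equilibria of a dynamical system with constants of motion cannot in general be represented by a structural causal model (SCM). We ask when they can be approximated by one, and how many experiments it takes to learn them. We fix the initial state and allow perfect interventions on $n$ observed variables, with finitely many latent variables. Near a fixed point that satisfies stability and nondegeneracy conditions under every intervention, we prove that the equilibria are a uniform limit of those of uniquely solvable Lipschitz SCMs if and only if they satisfy the composition axiom. For linear systems that converge from rest and have no exponentially growing or undamped oscillating modes under any intervention, we prove that the possible responses are exactly the limits of linear SCMs with positive principal minors. Such limits are much harder to learn than SCMs. For linear systems that converge from every state under every intervention, learning the response from rest takes $n^2/4+O(n)$ noise-free adaptive experiments in the worst case, whereas a non-adaptive design needs all $2^n-2$ nontrivial intervention targets.

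## 1 INTRODUCTION

Experiments on chemical and biological systems often hold a few variables fixed and record where the others settle. If the system has a single stable equilibrium under every such intervention, the outcomes are described by a possibly cyclic structural causal model [1, 2, 3]. Constants of motion break this correspondence, because the equilibrium then remembers the initial state.

Blom and Mooij [4] showed that even a basic enzyme reaction has no SCM representation. They introduced generalized structural causal models (GSCMs), later renamed causal constraints models [5]. These can represent the equilibria of any dynamical system, if necessary with a separate constraint for each of the $2^n$ intervention targets. Their paper closes with two questions. Is it tenable to assume that the data come from an SCM? And how can a GSCM be learned from experiments?

Earlier work on the first question concerns exact representation. SCMs with unique solutions under all interventions are characterized by the axioms of effectiveness, composition and reversibility [6, 7, 8], while GSCMs need only satisfy effectiveness [9]. Bipartite graphical causal models lie between the two classes [10]. An exact distinction, however, may be invisible to measurements of finite precision. On the second question, linear cyclic SCMs can be learned from $O(\log n)$ experiments chosen in advance [11, 12], and recent intervention counts for equilibrium models [13] also assume an SCM. We are not aware of such bounds for systems with constants of motion.

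In this work, we first show that composition is the only obstruction to approximation. This axiom says that holding a variable at the value it would have taken anyway changes nothing, and it is the property whose failure is exhibited in [4]. For a GSCM with unique solutions that are Lipschitz in the intervention values, the distance to the measurable SCMs is comparable to the amount by which composition fails. Our main approximation result concerns smooth systems near a *regular* fixed point, where the fixed points of each intervened system form an attracting manifold and the latent variables have no memory of their own. There, composition holds exactly when the equilibria are locally a limit of SCMs with a common Lipschitz constant. Reaction networks satisfy composition near every regular nondegenerate steady state.

We then determine which responses linear systems can have. Under a weak stability condition, and with any finite number of latent variables, the responses from rest form exactly the closure of the linear SCMs with positive principal minors.

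Finally, we determine the worst-case number of noise-free experiments needed to learn the first-order response at a regular fixed point. It is $n^2/4+O(n)$ for adaptive designs, two rounds suffice, and it is exactly $2^n-2$ for non-adaptive designs. Learning the full nonlinear response takes exponentially many experiments even adaptively.

### 1.1 PRELIMINARIES

The set $V=\{1,\dots,n\}$, $n\ge2$, indexes the observed variables, and all interventions are perfect. We identify $\mathbb R^I$ with the vectors in $\mathbb R^V$ supported on $I$, and write $x_I$ for the projection of $x$ onto it. Norms are Euclidean, and $P_W$ is the orthogonal projection onto a subspace $W$. The exogenous variables, that is, the parameters and the initial state, are held fixed. All statements concern one value of them at a time.

#### 1.1.1 Responses and structural causal models

**Definition 1.** *(Response)* A *response* is a family $X=(X_I)_{I\subseteq V}$ of measurable maps $X_I:\mathbb R^I\to\mathbb R^V$ with $X_I(\xi)_I=\xi$. Its *solution sets* are $S_I=X_I(\mathbb R^I)$.

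The point $X_I(\xi)$ is the outcome of $\mathrm{do}(I,\xi)$. Responses correspond to the GSCMs that have exactly one solution under every intervention: for each $I$, take the constraint $x=X_I(x_I)$, active under the target $I$ only.

An SCM with measurable structural equations $x_j=F_j(x_{V\setminus j})$ is *simple* if it has exactly one solution under every intervention [14]. A response belongs to a simple SCM if and only if

$$S_I=\bigcap_{j\notin I}S_{V\setminus j}\qquad\text{for all }I\subseteq V. \tag{1}$$

Indeed, $F_j$ must be the $j$th component of $X_{V\setminus j}$, and the right-hand side is then the set of solutions under the target $I$.

**Definition 2.** *(Composition [6])* A response satisfies *composition* if $S_I\subseteq S_J$ whenever $I\subseteq J$, or equivalently if

$$X_J\big(X_I(\xi)_J\big)=X_I(\xi)\qquad\text{for }I\subseteq J,\ \xi\in\mathbb R^I. \tag{2}$$

Its *defect* $\delta(X)$ is the supremum of the distance between the two sides of (2).

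## 2 THE DISTANCE TO AN SCM

In this section we show that the defect measures how far a Lipschitz response is from the simple SCMs. We start with a response that no SCM represents exactly.

**Example 1.** Let $\dot x_1=x_2-x_1$ and $\dot x_2=x_1-x_2$, with initial state $x^0$. Both $S_{\{1\}}$ and $S_{\{2\}}$ are the diagonal, while $S_\emptyset$ is a point, so (1) fails. Now consider the simple SCM

$$x_1=\frac{x_2+\epsilon x_1^0}{1+\epsilon},\qquad x_2=\frac{x_1+\epsilon x_2^0}{1+\epsilon}.$$

Its two equations add up to the conservation law $x_1+x_2=x_1^0+x_2^0$. As $\epsilon\downarrow0$, its response converges to that of the dynamical system, uniformly on bounded sets.

Let $d_{\rm SCM}(X)$ be the infimum of $\sup_{I,\xi}|X_I(\xi)-X'_I(\xi)|$ over all responses $X'$ of simple SCMs.

**Theorem 1.** *If every $X_I$ is $\ell$-Lipschitz, then*

$$\frac{\delta(X)}{2+\ell}\le d_{\rm SCM}(X)\le\delta(X).$$

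*Proof.* Let $X'$ be the response of a simple SCM within distance $e$ of $X$. Let $I\subseteq J$, $x=X_I(\xi)$ and $x'=X'_I(\xi)$. By (1) we have $x'=X'_J(x'_J)$, so

$$|X_J(x_J)-x|\le|X_J(x_J)-X_J(x'_J)|+|X_J(x'_J)-X'_J(x'_J)|+|x'-x|\le(\ell+2)e. \tag{3}$$

This proves the lower bound.

For the upper bound, let $\mathrm{ht}(t)=k$ if $t$ is an odd multiple of $2^{-k}$ with $k\ge1$, and $\mathrm{ht}(t)=0$ otherwise. Fix $k_0\ge1$. Obtain $Y_I(\xi)$ from $X_I(\xi)$ by rounding each coordinate outside $I$ down to an odd multiple of $2^{-k}$, where $k=k_0+\max_{i\in I}\mathrm{ht}(\xi_i)$ and the empty maximum is zero. By recursion on $|I|$, define

$$T_I=\{Y_I(\xi):\ \xi\ne y_I\text{ for all }y\in T_J,\ J\subsetneq I\}.$$

We claim that if $x\in T_I$ and $y\in T_J$ agree on $I\cup J$, then $I=J$ and hence $x=y$. (This is an analogue of the pairwise criterion for unique sink orientations [15].) A strict inclusion between $I$ and $J$ is excluded by the definition. If there were $i\in I\setminus J$ and $j\in J\setminus I$, then

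$$\mathrm{ht}(x_j)>\mathrm{ht}(x_i)=\mathrm{ht}(y_i)>\mathrm{ht}(y_j)=\mathrm{ht}(x_j),$$

which is impossible. This proves the claim.

It follows that $S'_I=\bigcup_{J\subseteq I}T_J$ contains exactly one point $X'_I(\xi)$ with $I$-coordinates $\xi$. This point is $X'_J(\xi_J)$ if that has $I$-coordinates $\xi$ for some $J\subsetneq I$, and it is $Y_I(\xi)$ otherwise. So $X'_I$ is measurable by induction. The claim also shows that the sets $T_I$ are disjoint, which gives (1) for $X'$.

Finally, $x=X'_I(\xi)$ is a rounding of $\bar x=X_J(\xi_J)$ for some $J\subseteq I$. Hence

$$|x-X_I(\xi)|\le|x-\bar x|+|\bar x-X_I(\bar x_I)|+\ell|\bar x-x|\le\delta(X)+(1+\ell)\sqrt n\,2^{1-k_0}.$$

Now let $k_0\to\infty$. $\square$

Among Lipschitz responses, the reversibility axiom therefore adds nothing that can be tested at finite precision. The SCMs in this proof are discontinuous, and in general they have to be.

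**Example 2.** Let $n=2$, $X_\emptyset=0$, $X_{\{1\}}(\xi)=(\xi,\xi)$ and $X_{\{2\}}(\xi)=(2\tanh\xi,\xi)$. Composition holds. But $2\tanh t-t$ changes sign three times, so every sufficiently close SCM with continuous structural functions has at least three observational solutions.

## 3 NONLINEAR DYNAMICAL SYSTEMS

In this section we show that near a regular fixed point, composition does suffice for approximation by Lipschitz SCMs. We first define regularity and derive a normal form for the linearized response. We then state the approximation theorem and apply it to reaction networks.

### 3.1 REGULAR FIXED POINTS

We consider systems $\dot z=f(z)$ with smooth $f$ and state $z=(x,h)\in\mathbb R^V\times\mathbb R^H$. The finite set $H$, which may be empty, indexes latent variables that cannot be intervened upon. Let $f^I$ be $f$ with its components in $I$ replaced by zero. Under $\mathrm{do}(I,\xi)$, the system follows $f^I$ from the initial state $z^0$ with its $I$-coordinates replaced by $\xi$. When it converges we put $X_I(\xi)=\lim_{t\to\infty}x(t)$. If $f(0)=0$ and $z^0=0$, we speak of the response *from rest*.

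**Definition 3.** *(Structural semistability, cf. [5])* A linear system $\dot z=Az$ is *structurally semistable* if it converges from every initial state under every intervention.

Equivalently, $e^{tA^I}$ converges for each $I\subseteq V$. Then $\ker A^I\cap\operatorname{im}A^I=\{0\}$, and the nonzero eigenvalues of $A^I$ have negative real part. The response from rest consists of linear maps $R_I$, and we write $W_I=R_I\mathbb R^I$ for its solution sets.

**Definition 4.** *(Regular fixed point)* Let $f(0)=0$ and $A=f'(0)$. The origin is *regular* if:

- (R1) $A$ is structurally semistable.
- (R2) For each $I\subseteq V$, the zeros of $f^I$ near the origin form a smooth manifold with tangent space $\ker A^I$ at the origin.
- (R3) The latent block $A_{HH}$ is invertible.

Constants of motion, linear or not, are allowed and may involve latent variables. Condition (R3) only asks that the latent variables forget their initial state when all observed variables are held fixed.

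By (R1) and (R2), the zeros of $f^I$ form a normally attracting manifold. The stable manifolds of the points of such a manifold form a $C^1$ foliation of a neighborhood [16]. Hence $X_I(\xi)$ is defined and $C^1$ in $(\xi,z^0)$ near $(0,0)$. Its derivative in $\xi$ at that point is the map $R_I$ of the linearization. We call $(R_I)$ the *first-order response*.

### 3.2 A NORMAL FORM

Lemma 1 shows that two $n\times n$ matrices describe all $2^n$ first-order responses, however many latent variables there are. The first gives the equations of motion. The second gives the constants of motion, which survive an intervention when they do not involve its targets, as in [4] and in the theory of chemostatted networks [17].

**Lemma 1.** *For a structurally semistable $A$ there are $n\times n$ matrices $D$ and $M$ such that, with $N=\operatorname{im}D$,*

$$W_I=\{x:\ Dx\in\mathbb R^I,\ Mx\in\mathbb R^I+N\}\qquad\text{for all }I\subseteq V. \tag{4}$$

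*If $A_{HH}$ is invertible, one can take $D=A_{VV}-A_{VH}A_{HH}^{-1}A_{HV}$ and $M=\mathrm{Id}+A_{VH}A_{HH}^{-2}A_{HV}$.*

We call any pair $(D,M)$ satisfying (4) a *presentation*, and use the notation

$$Q=N^\perp,\quad \Pi=P_N,\quad L=P_Q,\quad N_I=N\cap\mathbb R^I,\quad Q_I=L\mathbb R^I,\quad \Phi=D+LM.$$

Since $W_\emptyset=\{0\}$, equation (4) says precisely that $\Phi$ is invertible and

$$\Phi W_I=N_I\oplus Q_I. \tag{5}$$

*Proof.* Convergence under every $\mathrm{do}(V,\xi)$ implies that $\operatorname{im}A_{HV}\subseteq\operatorname{im}A_{HH}$ and that $A_{HH}$ is invertible on its image. So $h$ can be restricted to $\operatorname{im}A_{HH}$ without affecting semistability or the response from rest. We may therefore assume that $A_{HH}$ is invertible, and we take $D$ and $M$ as stated.

Put $m(z)=x-A_{VH}A_{HH}^{-1}h$. Then $m(Az)=Dx$. Under $\mathrm{do}(I,\xi)$ from rest, $m(z(t))$ starts in $\mathbb R^I$ and has derivative in $\mathbb R^I+N$, so it stays in $\mathbb R^I+N$. At equilibrium $h=-A_{HH}^{-1}A_{HV}x$, so that $m(z)=Mx$ and $Dx\in\mathbb R^I$. This shows $\Phi W_I\subseteq N_I\oplus Q_I$. Both $W_I$ and $N_I\oplus Q_I$ have dimension $|I|$, so it remains to show that $\Phi$ is injective.

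We have $\operatorname{im}A=\{z:m(z)\in N\}$, because the first space is contained in the second and both have dimension $|H|+\dim N$. Suppose $\Phi x=0$, that is, $Dx=0$ and $Mx\in N$. Then $z=(x,-A_{HH}^{-1}A_{HV}x)$ lies in $\ker A\cap\operatorname{im}A=\{0\}$. $\square$

### 3.3 APPROXIMATION BY LIPSCHITZ SCMS

Theorem 2 shows that the obstruction of Example 2 does not occur near a regular fixed point, and that no other obstruction does.

**Theorem 2.** *Let the origin be a regular fixed point. For every initial state sufficiently close to it, with observational equilibrium $x^*=X_\emptyset$, the following are equivalent.*

*(a) Equation (2) holds for all $I\subseteq J$ and all $\xi$ in a neighborhood of $x^*_I$.*

*(b) There is a sequence of simple SCMs whose responses converge to $X_I$ uniformly on a neighborhood of $x_I^*$, for every $I$.*

*(c) There are $C,r>0$ such that for every small $\epsilon>0$ some simple SCM on $\mathbb R^V$ has $C$-Lipschitz response maps $X_I^\epsilon$, hence $C$-Lipschitz structural functions, with*

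$$|X^\epsilon_I(\xi)-X_I(\xi)|\le C\epsilon\,|\xi-x_I^*|\qquad\text{for all }I\text{ and }|\xi-x_I^*|\le r.$$

*Proof.* Clearly (c) implies (b). Assume (b). Estimate (3) with $I=\emptyset$ gives $X_J(x^*_J)=x^*$ for every $J$. By continuity, $X_I(\xi)$ is then close to $x^*$ when $\xi$ is close to $x_I^*$. So (3) applies to all such $\xi$ with $e\to0$, and (a) follows. The construction that proves (c) from (a) is given in full in the supplementary material. $\square$

Nonlinear constants of motion can violate composition, arbitrarily close to a regular fixed point.

**Example 3.** Let $\dot x=-(x_1+x_2+x_3)\,(1,\,1,\,1+x_1)$. For each $I\ne V$, the fixed points near the origin form the plane $x_1+x_2+x_3=0$, and in the linearization this sum decays exponentially. So the origin is regular.

From $(0,0,a)$ with small $a\neq0$, the system moves along the curve $(\tau,\tau,a+\tau+\tau^2/2)$ and stops at some $\tau^*\ne0$. Under $\mathrm{do}(x_1=\tau^*)$ it moves along the line $x_3=a+(1+\tau^*)x_2$, which misses that point. Thus (a) fails, and simple SCMs cannot approximate this system.

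### 3.4 REACTION NETWORKS

The vector field of a reaction network takes its values in the stoichiometric subspace. At a nondegenerate steady state, this subspace is the image of the Jacobian. The next result shows that the behavior in Example 3 is then impossible.

**Corollary 1.** *Suppose that (R1) and (R3) hold and that all values of $f$ lie in $\operatorname{im}A$. Then the origin is regular, and (a)–(c) hold for every initial state sufficiently close to it.*

*Proof.* The field $f^J$ takes values in $\operatorname{im}A^J$ and is a submersion into that space at the origin. This gives (R2).

Let $I\subseteq J$. Let $z$ be the equilibrium state under $\mathrm{do}(I,\xi)$ and $z'$ the one under $\mathrm{do}(J,z_J)$. Both lie in $z^0+\operatorname{im}A+\mathbb R^J$ and they agree on $J$, so $z-z'\in\operatorname{im}A^J$. Both also lie on the manifold $\{f^J=0\}$. Near the origin, the chords of this manifold have directions close to $\ker A^J$, which meets $\operatorname{im}A^J$ only in zero. Hence $z=z'$, which is (a). $\square$

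**Remark 1.** The enzyme reaction of [4] is not regular. With substrate $s$, enzyme $e$ and complex $c$ it satisfies $\dot s-\dot e=k_0-k_2c$, so it diverges when $c$ is held at any value other than $k_0/k_2$. The two equilibria used in [4] to rule out an SCM are nevertheless limits of solutions of one family of structural equations, namely

$$z_j=z_j^0+f_j(z)/\epsilon.$$

These amount to adding small inflows and outflows, a standard device for reaction networks [18].

To see this, fix an intervention and let $\Sigma$ be the span of the values of the intervened vector field. The trajectory and all solutions of the remaining equations lie in the same translate of $\Sigma$. If the Jacobian at the equilibrium is invertible on $\Sigma$, the implicit function theorem gives a locally unique solution within $O(\epsilon)$ of it. For the rate equations of [4], this Jacobian has determinant $-k_1k_2k_3e^*$ without intervention and $k_1k_3(s^*+e^*)$ under $\mathrm{do}(c=k_0/k_2)$. Both are nonzero at positive equilibria. Composition fails in the limit because the equations imply $s-e=s_0-e_0+(k_0-k_2c)/\epsilon$, whose slope in $c$ is unbounded.

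## 4 LINEAR DYNAMICAL SYSTEMS

In this section we characterize the responses of linear systems. Here the relation with SCMs goes in both directions.

**Definition 5.** A linear system $\dot z=Az$ is *admissible* if it converges from rest under every intervention, and every nonzero eigenvalue of every $A^I$ has negative real part.

Structurally semistable systems are admissible. A *P-matrix* is a real matrix whose principal minors are all positive. For a linear SCM $x=Bx$, where $B$ has zero diagonal, $\mathrm{Id}-B$ is a P-matrix if, for example, all principal submatrices of $B$ have spectral radius below one. This includes all acyclic models.

**Theorem 3.** *A family of linear maps $R=(R_I)$ is the response from rest of an admissible linear system with finitely many latent variables if and only if it is a limit of responses of linear SCMs $x=Bx$ for which $\mathrm{Id}-B$ is a P-matrix.*

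*Proof.* For a matrix $Z$ with nonzero principal minors, let $R_I(Z)\xi$ be the unique $x$ with $x_I=\xi$ and $(Zx)_j=0$ for $j\notin I$. Rescaling the rows of $Z$ does not change $R(Z)$. So the SCM responses in the theorem are exactly the $R(Z)$ with $Z$ a P-matrix.

To a linear system we associate, as in [19], the rational matrix

$$Z(s)=s\,\mathrm{Id}-A_{VV}-A_{VH}(s\,\mathrm{Id}-A_{HH})^{-1}A_{HV}. \tag{6}$$

For $J\subseteq V$, Schur's formula gives

$$\det\big(s\,\mathrm{Id}-A_{J\cup H,J\cup H}\big)=\det(s\,\mathrm{Id}-A_{HH})\,\det Z(s)_{JJ}. \tag{7}$$

Take the Laplace transform of the equations that remain under $\mathrm{do}(I,\xi)$ and eliminate $h$. For the trajectory from rest, this gives the identity of rational functions

$$s\int_0^\infty e^{-st}x(t)\,dt=R_I(Z(s))\,\xi. \tag{8}$$

If the system is admissible, then $Z(s)$ is a P-matrix for every $s>0$ by (7). The left-hand side of (8) tends to $R_I\xi$ as $s\downarrow0$. This proves one direction.

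Conversely, let $R$ be a limit as in the theorem. The SCM responses form a semialgebraic set. By the curve selection lemma [20], some real analytic curve starts at $R$ and lies in this set for small $t>0$. The entries of $B$ are among the entries of its response. We therefore obtain an analytic matrix $Z_1(t)$ that is a P-matrix for small $t>0$ and satisfies $R(Z_1(t))\to R$.

Let $\nu$ exceed the order of vanishing at $t=0$ of every principal minor of $Z_1(t)$. Each entry of $R(Z)$ is a polynomial in $Z$ divided by a principal minor. Hence a perturbation of order $t^\nu$ preserves both the limit and the P-matrix property for small $t>0$. Truncating the Taylor series and rescaling $t$ gives a polynomial matrix $Z_2(t)$ with the same limit that is a P-matrix on $(0,1]$. Put

$$Z_3(t)=(1-t^\nu)Z_2(t)+t^\nu\,\mathrm{Id}.$$

Adding a nonnegative multiple of the identity preserves P-matrices. So $Z_3$ has the same two properties, and $Z_3(1)=\mathrm{Id}$. Its principal minors have finitely many complex zeros, none of them in $(0,1]$. For some $\omega>0$ they therefore have no zero in

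$$\Omega=\{t\in\mathbb C:\ 0<\operatorname{Re}t\le1,\ |\operatorname{Im}t|\le\omega\}.$$

Choose an integer $K\ge4/\omega$ and define

$$\varphi(s)=\frac1K\sum_{k=1}^K\frac{s}{s+2^k}.$$

Let $\operatorname{Re}s\ge0$ and $s\neq0$. The $k$th summand has real part in $(0,1)$ and imaginary part at most $\min(|s|/2^k,\,2^k/|s|)$ in absolute value. These bounds sum to at most $4$, so $\varphi(s)\in\Omega$. Moreover $\varphi(0)=0$, and $\varphi(s)=1+O(1/s)$ at infinity.

Now set $Z(s)=(s+1)Z_3(\varphi(s))$. The real rational matrix $s\,\mathrm{Id}-Z(s)$ is bounded at infinity and has poles only at the points $-2^k$. Its minimal state-space realization [21] writes $Z(s)$ in the form (6), with all eigenvalues of $A_{HH}$ among these poles. By (7), every nonzero eigenvalue of every $A^I$ has negative real part.

The rational function $R_I(Z_3(t))$ has no pole in $\Omega\cup\{0\}$ and takes the value $R_I$ at zero. Hence the right-hand side of (8) has no pole with $\operatorname{Re}s\ge0$ and equals $R_I\xi$ at $s=0$. Partial fractions show that $x(t)\to R_I\xi$. Since the eigenvalues of $A_{HH}$ are negative, $h(t)$ converges as well. The system is therefore admissible and has response $R$. $\square$

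A linear response has $n(n-1)2^{n-2}$ free entries. By Theorem 3, the responses of admissible systems form a closed semialgebraic set of dimension only $n(n-1)$. Every continuous identity or non-strict inequality satisfied by the SCM responses in the theorem also holds for the first-order response at any regular fixed point. Geometrically, the family $(W_I)$ is a limit of the face spans of projective simplices. For $n=4$, such limits form the space of tetrahedra studied in [22].

## 5 LEARNING FROM INTERVENTIONS

In this section we count the experiments needed to learn a response from rest. An *experiment* chooses a target $I$ and returns, without noise, the germ of $X_I$ at the origin. For a linear system this is the matrix $R_I$. A *design* is a deterministic procedure that performs experiments and must then output the correct outcome for all targets, for every system in a given class. It is *adaptive* if its targets may depend on earlier outcomes.

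For a simple linear SCM we have $W_I=(\mathrm{Id}-B)^{-1}\mathbb R^I$, so intersections and unions of targets correspond to intersections and sums of solution sets. The $2\lceil\log_2n\rceil$ targets obtained by fixing one binary digit of the index then suffice, in line with [11, 12]. Theorem 4 shows what changes in the limit.

**Theorem 4.** *Consider structurally semistable linear systems with $n$ observed variables and an unknown finite number of latent variables.*

*(a) An adaptive design with two rounds learns the response from rest with at most $\lfloor n^2/4\rfloor+2n$ experiments.*

*(b) For $n\ge8$, every adaptive design needs at least $\lfloor(n-6)^2/4\rfloor$ experiments on some system.*

*(c) Every non-adaptive design must use all $2^n-2$ targets other than $\emptyset$ and $V$.*

*(d) For polynomial systems with a regular fixed point at the origin, in place of linear systems, every adaptive design needs at least $2^n/n^3$ experiments on some system.*

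*The lower bounds hold with $n$ latent variables.*

### 5.1 A DESIGN WITH TWO ROUNDS

*Proof of Theorem 4(a).* We first choose a presentation in which $D$ has no zero row. Suppose that row $j$ is zero, so that $e_j\in Q$. Replace it by row $j$ of $M$. The new matrix is $P_{N+\mathbb Re_j}\Phi$, whose image is $N+\mathbb Re_j$. If $j\in I$, the conditions in (4) are unchanged. If $j\notin I$, the equation $(Mx)_j=0$ moves from the second condition to the first. So we again have a presentation, with one zero row fewer.

The first round uses the targets $V\setminus j$ and $\{j\}$ for all $j$. By (4), the hyperplane $W_{V\setminus j}$ is the kernel of row $j$ of $D$. This determines the rows of $D$ up to scale. Multiplying $D$ and $M$ on the left by the same invertible diagonal matrix preserves (4), so the scales may be chosen arbitrarily. Thus $D$, $N$, $Q$ and $L$ are known.

The unknown map $T=LM$ restricts to an isomorphism $\ker D\to Q$. If $Le_j\ne0$, then by (5) the line $W_{\{j\}}$ lies in $\ker D$, and $T$ maps it onto $\mathbb RLe_j$. The design chooses any linear map $T_0:\mathbb R^V\to Q$ with these properties.

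The automorphism $\alpha=T_0\circ(T|_{\ker D})^{-1}$ of $Q$ preserves each line $\mathbb RLe_j$, and hence each $Q_I$. Since $\alpha T-T_0$ vanishes on $\ker D$, it equals $\psi D$ for a linear map $\psi:N\to Q$. In the known coordinates $p=Dx$ and $q=T_0x$, we obtain

$$W_I=\{(p,q):\ p\in N_I,\ q+\psi p\in Q_I\}. \tag{9}$$

So $W_I$ determines, and is determined by, the induced map $\psi_I:N_I\to Q/Q_I$.

Each $\psi\mapsto\psi_I$ is a known linear map on a space of dimension $\dim N\cdot\dim Q\le\lfloor n^2/4\rfloor$. Go through all targets, and keep a target whenever it reduces the common kernel of the maps kept so far. At most $\lfloor n^2/4\rfloor$ targets are kept, and their $\psi_I$ determine all the others. These targets form the second round. $\square$

### 5.2 LOWER BOUNDS

Fix $1\le d\le n-1$ and distinct real numbers $t_1,\dots,t_n$. Let $Q$ consist of the vectors $(\pi(t_1),\dots,\pi(t_n))$, where $\pi$ is a polynomial of degree at most $d$ with no term in $t^{d-1}$. Let $N=Q^\perp$, and define $\Pi$, $L$, $N_I$ and $Q_I$ as before. This variant of the moment curve is a known way to encode subset sums [23]. Call a target $I$ *special* if $|I|=d$ and $\sum_{i\in I}t_i=0$.

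If $|I|<d$, then $Q$ projects onto $\mathbb R^I$ by interpolation, so $N_I=\{0\}$. The orthogonal complement of $Q_I$ in $Q$ consists of the vectors in $Q$ that vanish on $I$. If $|I|>d$, there is no such nonzero vector, so $Q_I=Q$. If $|I|=d$, the only candidate up to scale comes from $\prod_{i\in I}(t-t_i)$, which has the required form exactly when $I$ is special. Since $\dim N_I=|I|-\dim Q_I$, we conclude the following.

- If $I$ is not special, then $N_I=\{0\}$ or $Q_I=Q$.
- If $I$ is special, then $Q\cap Q_I^\perp$ is spanned by a vector $c_I$ with support exactly $V\setminus I$. Also, $N_I$ is spanned by a vector $u_I$, whose support is exactly $I$ because $N_J=\{0\}$ for $|J|<d$.

For a linear map $\psi:N\to Q$ of norm less than one, the symmetric matrix $G=\mathrm{Id}+\psi\Pi+(\psi\Pi)^\top$ is positive definite. Consider the system

$$\dot x=-\Pi x-G(x-h),\qquad\dot h=x-h. \tag{10}$$

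It is the gradient flow of the nonnegative quadratic form $\frac12|\Pi x|^2+\frac12(x-h)^\top G(x-h)$ for the inner product $\operatorname{diag}(\mathrm{Id},G)$. Under an intervention it is the gradient flow of the restriction to an affine subspace, so it converges. Hence (10) is structurally semistable.

Lemma 1 gives $D=-\Pi$ and $LM=2L+\psi\Pi$, so (9) holds with $p=\Pi x$ and $q=2Lx$. An experiment on a special target therefore reveals exactly the number $c_I^\top\psi u_I$. The outcome of any other experiment does not depend on $\psi$.

*Proof of Theorem 4(b).* Let $d=\lfloor n/2\rfloor$ and $(a_1,a_2,\dots)=(0,1,-1,2,-2,\dots)$. For $k\ge4$, let $\tau_k=\{1,k-1,k\}$ if $k$ is even and $\tau_k=\{2,k-1,k\}$ if $k$ is odd. In both cases $\sum_{r\in\tau_k}a_r=1$.

Label the variables $i_1,\dots,i_{n-d},j_1,\dots,j_d$, and put $t_{i_r}=a_r+b$ and $t_{j_r}=a_r+\frac12+b$. The targets

$$I_{kl}=\{i_r:r\in\tau_k\}\cup\{j_r:r\notin\tau_l\},\qquad4\le k\le n-d,\quad4\le l\le d,$$

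have size $d$ and a common value of $\sum t_i$. Choose $b$ so that they are all special.

For $I=I_{kl}$, the entry of $c_Iu_I^\top$ in row $j_{l'}$ and column $i_{k'}$ is nonzero exactly when $l'\in\tau_l$ and $k'\in\tau_k$. It is thus nonzero for $(k',l')=(k,l)$, and zero unless $k'\le k$ and $l'\le l$. By this triangularity, the matrices are linearly independent. So are the functionals $\psi\mapsto c_I^\top\psi u_I$, and there are $(d-3)(n-d-3)=\lfloor(n-6)^2/4\rfloor$ of them.

Run the design on (10) with $\psi=0$. Each experiment imposes at most one linear condition on $\psi$. If there are fewer experiments than functionals, some small $\psi$ reproduces all outcomes while one of the functionals is nonzero. The design then gives the same answer for two different responses. $\square$

*Proof of Theorem 4(c).* Let $I\ne\emptyset,V$ and $d=|I|$. For a generic point of the hyperplane $\sum_{i\in I}t_i=0$, the $t_i$ are distinct and $I$ is the only special target. The systems (10) then agree under all other targets, but not under $I$. $\square$

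*Proof of Theorem 4(d).* Let $d=\lfloor n/2\rfloor$ and $t_i=i+b$. The sums over targets of size $d$ take at most $n^2$ values. For a suitable $b$, at least $\binom nd/n^2\ge2^n/n^3$ targets are therefore special. For a polynomial map $g$ with $g(0)=0$ and $g'(0)=0$, consider

$$\dot x=-\Pi x-(g(x)-h),\qquad\dot h=g(x)-h.$$

In the linearization, $h$ decays exponentially and drives the convergent gradient flow of $\frac12|\Pi x|^2$. So (R1) and (R3) hold. The vector field takes values in $\operatorname{im}A=\{(v,v'):v+v'\in N\}$, so the origin is regular by Corollary 1.

Under a target $J$, the sum $x+h$ stays in $\mathbb R^J+N$. Every equilibrium therefore satisfies

$$\Pi x\in N_J,\qquad L(x+g(x))\in Q_J. \tag{11}$$

For $g=0$ the solution sets are $N_J\oplus Q_J$. For a special target $I$, take

$$g(x)=c_I\prod_{J\ne I,\ |J|\le d}\operatorname{dist}(\Pi x,N_J)^2.$$

Let $J\neq I$. Either $g$ vanishes when $\Pi x\in N_J$, or $Q_J=Q$. In both cases (11) gives $x\in N_J\oplus Q_J$, so the outcome is the same as for $g=0$.

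For $J=I$, take $x\in N_I\oplus Q_I$ with $\Pi x\ne0$. Then $\Pi x$ has support $I$, so $g(x)$ is a nonzero multiple of $c_I$ and (11) fails. Such points exist arbitrarily close to the origin, so the outcome differs from that for $g=0$. A design run on $g=0$ must therefore use every special target. $\square$

**Remark 2.** By Theorem 3, the responses in the proof of (c) are limits of linear SCM responses. So for each nontrivial target there are pairs of linear SCMs, with bounded responses, that differ by a fixed amount under this target and agree to any prescribed precision under all others. The logarithmic bound for linear SCMs is thus not uniformly stable under measurement error.

## 6 CONCLUSION

We have shown that the gap between SCMs and equilibrium models depends on what is asked of them. Near a regular fixed point, Lipschitz SCMs describe the equilibria to any precision exactly when composition holds, as it does for nondegenerate reaction networks. For admissible linear systems, the responses from rest are exactly the limits of linear SCMs with positive principal minors.

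The guarantees for learning do not pass to these limits. For structurally semistable linear systems with latent variables, the worst-case number of experiments rises from logarithmic to $n^2/4+O(n)$, and adaptivity saves an exponential factor.

Several questions remain open. Theorem 2 is local, and Example 2 shows that a global criterion for continuous SCMs must involve more than composition. Theorem 4 counts noise-free experiments, and its second round is found by a search over all targets. It would be interesting to know which assumptions on the constants of motion make this search efficient and the resulting estimates stable under noise.

# Supplementary Material

## A Construction of the approximating SCMs

In this section we prove that (a) implies (c) in Theorem 2. We construct a bijection of $\mathbb R^V$ that maps each coordinate subspace $\mathbb R^I$ onto the solution set of a map close to $X_I$. These images satisfy (1) because the coordinate subspaces do. The argument of the bijection can be thought of as the vector of forces exerted by the interventions. Forces that change a constant of motion are amplified by $1/\epsilon$.

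### A.1 Graphs over subspaces

An *$\eta$-graph* over a subspace $W\subseteq\mathbb R^V$ is a set $\{w+\gamma(w):w\in W\}$, where the *graph function* $\gamma:W\to W^\perp$ is $\eta$-Lipschitz and $\gamma(0)=0$. If one graph over $W$ contains another, they are equal. We also use the following fact.

(G) If $\theta:W\to\mathbb R^V$ is $\eta$-Lipschitz with $\eta\le\frac12$ and $\theta(0)=0$, then $(\mathrm{Id}+\theta)(W)$ is a $2\eta$-graph over $W$.

Indeed, by the contraction principle, $w\mapsto w+P_W\theta(w)$ is a bijection of $W$ with a $2$-Lipschitz inverse.

Lemma 2 shows that a nested family of graphs can be reached by a single almost linear map.

**Lemma 2.** *Let $(\mathcal A_I)_{I\subseteq V}$ be subspaces of a Euclidean space $\mathcal A$ with $\mathcal A_I\cap\mathcal A_J=\mathcal A_{I\cap J}$, and let $\Lambda:\mathcal A\to\mathbb R^V$ be linear. Let $S_I$ be an $\eta$-graph over $\Lambda\mathcal A_I$, where $\eta\le1$, and suppose that $S_I\subseteq S_J$ for $I\subseteq J$. Then there is a $C\eta$-Lipschitz map $\theta:\mathcal A\to\mathbb R^V$ that vanishes on $\ker\Lambda$ and satisfies*

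$$(\Lambda+\theta)(\mathcal A_I)\subseteq S_I\qquad\text{for all }I.$$

*The constant $C$ depends only on $\Lambda$ and the subspaces. If a subspace $Q$ contains the values of all graph functions and is invariant under all $P_{\Lambda\mathcal A_I}$, then $\theta$ can be chosen with values in $Q$.*

*Proof.* We prove the version with $Q$, since $Q=\mathbb R^V$ is always allowed. Start with $\theta=0$ and treat the targets in order of nondecreasing size. Suppose that $\theta$ has the required properties for all targets before $I$.

Let $P=P_{\Lambda\mathcal A_I}$ and let $\gamma_I$ be the graph function of $S_I$. The map $\rho=P+\gamma_I\circ P$ takes values in $S_I$ and fixes its points. On $\mathcal A_I$ define

$$\theta'=\rho\circ(\Lambda+\theta)-\Lambda=P\theta+\gamma_I\circ P\circ(\Lambda+\theta).$$

This map is $C\eta$-Lipschitz and takes values in $Q$. On $\ker\Lambda$ and on every earlier $\mathcal A_J$, put $\theta'=\theta$.

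These definitions agree where they overlap. On $\mathcal A_I\cap\ker\Lambda$ both are zero. If $J$ is earlier than $I$, then so is $I\cap J$. On $\mathcal A_I\cap\mathcal A_J=\mathcal A_{I\cap J}$, the map $\Lambda+\theta$ therefore takes values in $S_{I\cap J}\subseteq S_I$, where $\rho$ is the identity.

Let $a$ and $a'$ lie in two of these finitely many subspaces, and let $b$ be the projection of $a$ onto their intersection. Then $|a-b|+|b-a'|\le C|a-a'|$, with $C$ depending only on the subspaces. So $\theta'$ is $C\eta$-Lipschitz on their union. Kirszbraun's theorem extends it to a map $\mathcal A\to Q$ with the same Lipschitz constant. This completes the step, and there are finitely many steps. $\square$

### A.2 Proof that (a) implies (c)

We use the presentation given by the formulas in Lemma 1, and put $U_I=N_I\oplus Q_I$. The letter $C$ denotes constants that depend only on $A$. We fix $\eta>0$ so small that each of the finitely many quantities $C\eta$ below is at most $\frac12$. We take $0<\epsilon\le\eta$ and work in the coordinates $y=\Phi(x-x^*)$.

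#### A.2.1 Extending the local sets

By (R3), the equation $f_H=0$ has a unique local solution $h=h(x)$. Let $E_I$ be the set of $x$ near the origin with $f^I(x,h(x))=0$. By (R2), it is a manifold whose tangent space at the origin is

$$\{x:Dx\in\mathbb R^I\}=\Phi^{-1}(N_I\oplus Q).$$

We have $S_I\subseteq E_I$, and $E_I\subseteq E_J$ for $I\subseteq J$. By (a), all these sets contain $x^*$, and near $x^*$ we also have $S_I\subseteq S_J$ for $I\subseteq J$.

If $z^0$ is close to the origin, then the tangent spaces of $E_I$ and $S_I$ at $y=0$ are close to $N_I\oplus Q$ and $U_I$ respectively. On a small ball $|y|\le r_0$, each of these sets is then given by an equation

$$P_{W^\perp}y=\gamma(y).$$

Here $W$ is the corresponding subspace, and $\gamma$ is $\eta$-Lipschitz with values in $W^\perp$ and $\gamma(0)=0$.

Extend $\gamma$ by $\gamma(ty)=t\gamma(y)$ for $|y|=r_0$ and $t\ge1$. The extension is $C\eta$-Lipschitz, so by the contraction principle the equation now defines a $C\eta$-graph over all of $W$. A point $y$ outside the ball solves the equation exactly when $r_0y/|y|$ does. Hence all the inclusions above hold globally. From now on, $E_I$ and $S_I$ denote these extended sets.

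#### A.2.2 Straightening the sets of fixed points

Apply Lemma 2 to the sets $E_I$, with $\mathcal A_I=N_I\oplus Q$ and $\Lambda=\mathrm{Id}$. We obtain a map $\chi$ with $\chi(0)=0$, such that $\chi-\mathrm{Id}$ is $C\eta$-Lipschitz and $\chi(N_I\oplus Q)\subseteq E_I$. By (G), this inclusion is an equality. By the contraction principle, $\chi$ is a bijection of $\mathbb R^V$ and $\chi^{-1}-\mathrm{Id}$ is $C\eta$-Lipschitz.

The sets $S'_I=\chi^{-1}(S_I)$ are nested, and by (G) they are $C\eta$-graphs over $U_I$. Since $S'_I\subseteq N_I\oplus Q$, their graph functions $\gamma_I$ take values in $Q$.

Apply Lemma 2 again, now to the sets $S'_I$, with

$$\mathcal A=N\times\mathbb R^V,\qquad\mathcal A_I=N_I\times\mathbb R^I,\qquad\Lambda(p,v)=p+Lv.$$

Here $\Lambda\mathcal A_I=U_I$, and $Q$ is invariant under $P_{U_I}$. We obtain a $C\eta$-Lipschitz map $\theta:N\times\mathbb R^V\to Q$ that vanishes on $\{0\}\times N$ and satisfies

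$$p+Lv+\theta(p,v)\in S'_I\qquad\text{for }p\in N_I,\ v\in\mathbb R^I. \tag{12}$$

#### A.2.3 The bijection

For $u\in\mathbb R^V$, let $\kappa(u)$ be the point nearest to $u$ in the nonempty polytope

$$\{p\in N:\ |p_i|\le|u_i|\text{ for all }i\}.$$

The projection onto a nonempty polyhedron with a fixed constraint matrix is Lipschitz jointly in the point and in the right-hand sides [24]. So $\kappa$ is $C$-Lipschitz. It is the identity on $N$ and maps $\mathbb R^I$ into $N_I$. Define

$$q(u)=Lu/\epsilon+\theta\big(\kappa(u),u/\epsilon\big),\qquad\Psi(u)=\Pi u+q(u),\qquad\Gamma(u)=x^*+\Phi^{-1}\chi(\Psi(u)).$$

Write $u=p+\epsilon w$ with $p\in N$ and $w\in Q$. Then $\Psi(u)$ has $N$-component $p$ and $Q$-component

$$q=w+\theta\big(\kappa(p+\epsilon w),\,p/\epsilon+w\big). \tag{13}$$

The last term is $C\eta$-Lipschitz in $w$ and $(C\eta/\epsilon)$-Lipschitz in $p$. For fixed $p$, the map $w\mapsto q$ is thus a bijection of $Q$. So $\Psi$ and $\Gamma$ are continuous bijections of $\mathbb R^V$, with $\Psi(0)=0$ and $\Gamma(0)=x^*$.

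Let $\Delta$ denote the difference of a quantity at two arguments. By (13), $|\Delta w|\le2|\Delta q|+C\eta|\Delta p|/\epsilon$. Since $L\Delta u=\epsilon\Delta w$ and $\epsilon\le\eta$, this gives

$$|L\Delta u|\le C\eta|\Delta\Psi|,\qquad|\Delta u|\le C|\Delta\Psi|. \tag{14}$$

#### A.2.4 The images define a Lipschitz SCM

Let $u\in\mathbb R^I$. By (12), the point $\kappa(u)+q(u)$ lies in $S'_I$. Hence

$$q(u)-P_{Q_I}q(u)=\gamma_I\big(\kappa(u)+P_{Q_I}q(u)\big).$$

The left-hand side is the $Q$-component of $P_{U_I^\perp}\Psi(u)$. The $N$-component is $\Pi u-P_{N_I}u$. This is a linear function on $\mathbb R^I$ that vanishes on $N_I=\mathbb R^I\cap\ker L$, so its norm is at most $C|Lu|$. For two arguments in $\mathbb R^I$, (14) now yields

$$|P_{U_I^\perp}\Delta\Psi|\le C|L\Delta u|+C\eta\big(|\Delta u|+|\Delta q|\big)\le C\eta|\Delta\Psi|.$$

Since $\chi-\mathrm{Id}$ is $C\eta$-Lipschitz and $\Phi^{-1}U_I=W_I$, it follows that $\operatorname{dist}(\Delta\Gamma,W_I)\le C\eta|\Delta\Gamma|$.

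The projection $x\mapsto x_I$ is injective on $W_I$. So every vector $x$ satisfies $|x|\le C|x_I|+C\operatorname{dist}(x,W_I)$, and therefore

$$|\Delta\Gamma|\le C|(\Delta\Gamma)_I|\qquad\text{on }\mathbb R^I. \tag{15}$$

By (14) and (15), the continuous map $u\mapsto\Gamma(u)_I$ of $\mathbb R^I$ into itself satisfies $|\Delta u|\le C|(\Delta\Gamma)_I|$. It is thus injective and has closed image. By invariance of domain the image is also open, so the map is a bijection.

Hence $\Gamma(\mathbb R^I)$ contains exactly one point $X^\epsilon_I(\xi)$ with $I$-coordinates $\xi$, and $X_I^\epsilon$ is $C$-Lipschitz by (15). Because $\Gamma$ is a bijection, the sets $\Gamma(\mathbb R^I)$ satisfy (1). So $X^\epsilon$ is the response of a simple SCM.

#### A.2.5 The approximation error

Since $\theta(0,p/\epsilon)=0$, equation (13) gives $|w|\le|q|+C\eta(|u|+|w|)$. With (14), this implies $|w|\le C|\Psi(u)|$. For $u\in\mathbb R^I$, the distance from $\Psi(u)$ to the point $\kappa(u)+q(u)$ of $S'_I$ is therefore

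$$|\kappa(\Pi u)-\kappa(u)|\le C|Lu|=C\epsilon|w|\le C\epsilon|\Psi(u)|.$$

We return to the original coordinates. The point $x=X_I^\epsilon(\xi)$ then has a point $\bar x\in S_I$ with

$$|x-\bar x|\le C\epsilon|x-x^*|\le C\epsilon|\xi-x_I^*|.$$

Choose $r>0$, independent of $\epsilon$, such that $X_I(\xi)$ lies in the ball of Section A.2.1 whenever $|\xi-x_I^*|\le r$. Then $X_I(\xi)$ belongs to the extended set $S_I$. In the coordinates $y$ this set is a $C\eta$-graph over $U_I$, so the argument for (15) applies to its chords. It gives

$$|\bar x-X_I(\xi)|\le C|\bar x_I-\xi|\le C|\bar x-x|.$$

The last two estimates yield $|X^\epsilon_I(\xi)-X_I(\xi)|\le C\epsilon|\xi-x_I^*|$, which is (c). $\square$
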